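\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eq}{\mathcal E_\varepsilon}
\newcommand{\nm}[1]{\llbracket #1\rrbracket}
\allowdisplaybreaks

\title{Nash and Multi-Leader-Follower Equilibria Merge in a\\ Mean Field Advertising Duopoly with Fast Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare Nash Equilibria (NE) and Multi-Leader-Follower Nash Equilibria (MLF-NE) in a nonlinear advertising game on an arbitrary finite horizon. Two companies steer Brownian goodwill processes with bounded feedbacks of the goodwill history. Heterogeneous, forward-looking consumers imitate each other through a symmetric nonnegative kernel, and their brand loyalty has a memory of length $\eps$. We assume diagonal dominance for the instantaneous games only, so the consumers' long-run game may have many equilibria. We prove that, whatever the companies announce or do, every equilibrium of the consumers is within $O(\eps^{1/3})$ in $L^1$ of the long-run equilibrium that maximizes a potential. The exponent is exact if the market has a tipping point. Consequently, NE and MLF-NE coincide up to an incentive error $O(\sqrt\eps)$, and equilibria with this error exist. As $\eps\to0$ they all converge to the unique equilibrium of one two-player game, however the leaders resolve the multiplicity of the followers' responses. If the long-run game is also diagonally dominant, an exact NE exists and is unique for small $\eps$.
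\end{abstract}

{\small\noindent\textbf{AMS subject classifications.} 91A16, 91A65, 91A15, 90B60}

\section{Problem Statement and Literature Review}

In this paper, we study two companies (the \emph{major players}) which advertise to a continuum of consumers (the \emph{minor players}). Carmona and Dayan{\i}kl{\i} \cite{CD} introduced a one-shot game of this kind and solved it for two notions of equilibrium. In a Nash Equilibrium (NE), a company takes the behavior of the consumers as given. In a Multi-Leader-Follower Nash Equilibrium (MLF-NE), it expects them to settle in a new equilibrium whenever it changes its strategy. They found that the two notions predict different advertising levels, and they left the dynamic model for future work.

Their comparison raises two questions. First, which notion describes a market in which the interaction lasts? Second, what does MLF-NE mean when imitation is so strong that the consumers have several equilibria? This is the case in which advertising can tip a market, but a leader then has no well-defined response to anticipate. The usual remedy is to postulate that the followers choose the equilibrium which is best for the leader \cite{Djete}, or the worst one \cite{GHZ}. With several leaders, such conventions can leave the game without any equilibrium \cite{PF}.

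We answer both questions when the consumers adapt quickly. At each instant our consumers play a nonlinear version of the game in \cite{CD}. The initial preference is replaced by a moving average of past purchases, with memory $\eps$. The companies control the drifts of their noisy goodwills, using bounded feedbacks of the goodwill history. Our standing assumptions, (A1) and (A2) below, are that imitation is symmetric and nonnegative and that the instantaneous games are diagonally dominant. For every horizon and every positive noise intensity, we prove the following.

\begin{itemize}[label=$\rightarrow$]
\item \textbf{Selection} (Theorem~\ref{th:select}). All the equilibria of the consumers, for all the strategies of the companies, are within $O(\sqrt\eps)$ of each other in $L^1$. They are within $O(\eps^{1/3})$ of the long-run equilibrium which maximizes the consumers' potential. If the market has a tipping point, then for small $\eps$ this distance is of exact order $\eps^{1/3}$ in \emph{every} equilibrium.
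\item \textbf{Merging} (Theorem~\ref{th:merge}). NE and MLF-NE are equivalent up to an incentive error $O(\sqrt\eps)$, for every convention on the followers' response. Equilibria with this error exist. They all converge to the unique equilibrium of the game in which the leaders anticipate the potential maximizer.
\item \textbf{Exact equilibria} (Theorem~\ref{th:exact}). If the long-run game of the consumers is also diagonally dominant, as it is for the preferences in \cite{CD}, there is exactly one NE for small $\eps$.
\end{itemize}

Closed-loop Nash equilibria with a major player are studied in \cite{LL,CCP}, and the Stackelberg formulation in \cite{BCY}. Vasal \cite{Vasal} considers several leaders in discrete time. The nonlinear Nash problem with one major player is known to be well posed on short horizons (see \cite{MZZ}), under Lasry--Lions monotonicity with a large noise \cite{DM}, and under a joint displacement monotonicity condition \cite{Mey}. Our first two theorems need none of these conditions, and they allow the followers' long-run response to be discontinuous. A different two-scale problem for mean field games is treated in \cite{DGT}.

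The closest earlier results are those of Frankel and Pauzner \cite{FP} and of Burdzy, Frankel and Pauzner \cite{BFP}. For binary choices, they show that Brownian payoff shocks combined with frictions give a unique equilibrium, and that vanishing frictions select the risk-dominant action. Extensions, including heterogeneous agents, are surveyed in \cite{GMP}. We borrow from them the idea of comparing an equilibrium with translates of another one. Potential maximizers are also selected by perfect foresight dynamics \cite{HS}, by global games \cite{FMP} and, in finite state mean field games, by vanishing common noise \cite{CeD}; see also \cite{Sel}. Our contribution concerns a shock which is controlled by strategic players. This calls for estimates that are uniform over all bounded path-dependent drifts, including drifts that the consumers do not expect. To our knowledge these estimates, their sharpness and the merging of the two notions are new. The balance behind the exponent $1/3$ is the one found by Dixit \cite{Dixit} for a single decision maker with switching costs. The lattice arguments are in the tradition of \cite{Topkis}; see \cite{Dia} for their use in mean field games.

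Section~\ref{sec:model} gives the model and Section~\ref{sec:limit} the limit game. The results are stated and proved in Section~\ref{sec:main}, and illustrated in Section~\ref{sec:comp}.

\section{Dynamic Model}\label{sec:model}

Fix $T,\sigma,u_{\max}>0$ and $\eps\in(0,1]$. Let $W$ be the canonical two-dimensional Brownian motion under the Wiener measure $\PP$, with augmented filtration $(\mathcal F_t)$. The \emph{goodwills} of the companies and the \emph{goodwill gap} are
\[
X_t=x_0+\sigma W_t,\qquad h_t=X^1_t-X^2_t .
\]
A strategy of Company $j$ is a progressively measurable process $u^j$ with values in $[0,u_{\max}]$, that is, a feedback of the path of $X$. The set of pairs $u=(u^1,u^2)$ is denoted by $\mathcal U$. Let $\PP^u$ be the Girsanov transform of $\PP$ under which
\[
dX_t=u_t\,dt+\sigma\,dW^u_t
\]
for a Brownian motion $W^u$. We write $\E_t$ and $\E^u_t$ for conditional expectations given $\mathcal F_t$.

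\subsection{Minor Players}

The consumers are indexed by a compact metric space $\Theta$ with an atomless probability measure $\lambda$. A \emph{profile} is a measurable function $a:\Theta\to[0,1]$, where $a(\theta)$ is the share of Product~1 in the purchases of consumer $\theta$. The market share of Product~1 is $\bar a=\int a\,d\lambda$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\lambda$.

A \emph{policy} is a $[0,1]$-valued process $a_t(\theta)$ which is measurable for the product of the progressive and Borel $\sigma$-fields. Relations between such processes hold $dt\otimes d\PP\otimes d\lambda$-almost everywhere, and we use jointly measurable versions of conditional expectations. Given an initial profile $y_0$, a policy generates the \emph{loyalty} $y=y^a$ through
\begin{equation}\label{eq:y}
\eps\,\dot y_t=a_t-y_t ,
\end{equation}
as in \cite{GL}. Suppose that the population uses $a$ and expects the companies to use $u$. A representative consumer who uses the policy $b$ pays
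\[
J^c(b;a,u)=\E^u\!\int_0^T\!\!\int_\Theta\Big[\frac\beta2(b_t-y^b_t)^2+\ell(\theta,b_t)-b_t\,(h_t+Ga_t)\Big]d\lambda\,dt ,
\]
where $\beta>0$ and $Ga(\theta)=\int G(\theta,\theta')a(\theta')\lambda(d\theta')$. The terms describe reluctance to change, personal taste, persuasion and imitation. We set $g=G1$.

\medskip\noindent\textbf{(A1)} The functions $\ell,\partial_a\ell,\partial_a^2\ell$ are continuous on $\Theta\times[0,1]$. The kernel $G$ is continuous, symmetric and nonnegative. Moreover,
\[
\kappa:=\beta+\min_{\theta,a}\big(\partial_a^2\ell(\theta,a)-g(\theta)\big)>0 .
\]

The last condition concerns the game played at one instant with the loyalties frozen. It holds for any $\ell$ and $G$ once $\beta$ is large, and $\ell$ need not be convex. Up to terms which a consumer cannot affect, the preferences in \cite{CD} correspond to
\begin{equation}\label{eq:CDcons}
\ell(\theta,a)=(1+\eta/2)a^2-a,\qquad G\equiv\eta .
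\end{equation}

\subsection{Major Players}

Given a progressively measurable market share $m$ with values in $[0,1]$, Company $j$ pays
\[
J^j(u;m)=\E^u\int_0^Tf^j(X_t,m_t,u_t)\,dt .
\]

\noindent\textbf{(A2)} The functions $f^j(x,m,u)$ are bounded and measurable. They are $C^2$ in $(m,u)$, with bounded first and second derivatives. There are constants $c_0>c_1\ge0$ such that $\partial^2_{u_ju_j}f^j\ge c_0$ and $|\partial^2_{u_1u_2}f^j|\le c_1$.

\medskip
For example, the cost of \cite{CD},
\begin{equation}\label{eq:CDfirm}
f^1=-\big(u_1(1-m)-u_2m\big)-\frac{u_1+1}{u_2+1}+\frac c2u_1^2,
\end{equation}
and its symmetric counterpart $f^2$ satisfy (A2) when $c>1$.

\subsection{Equilibrium Notions}

Let $\Eq(u)$ be the set of mean field equilibria of the consumers who expect $u$. These are the policies $a$ such that $J^c(a;a,u)\le J^c(b;a,u)$ for every policy $b$. A \emph{$j$-deviation} from $u$ is a pair $v\in\mathcal U$ which differs from $u$ only in its $j$th component. Let $\delta\ge0$.

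\begin{definition}[Nash Equilibrium]
The pair $(u,a)$ is a $\delta$-NE if $a\in\Eq(u)$ and
\[
J^j(u;\bar a)\le J^j(v;\bar a)+\delta
\]
for $j=1,2$ and all $j$-deviations $v$.
\end{definition}

\begin{definition}[Multi-Leader-Follower Nash Equilibrium]
A \emph{response rule} is any map $\mathcal R$ with $\mathcal R(u)\in\Eq(u)$ for all $u\in\mathcal U$. Given response rules $\mathcal R^1,\mathcal R^2$, the pair $u$ is a $\delta$-MLF-NE if
\[
J^j\big(u;\overline{\mathcal R^j(u)}\big)\le J^j\big(v;\overline{\mathcal R^j(v)}\big)+\delta
\]
for $j=1,2$ and all $j$-deviations $v$.
\end{definition}

In an NE, the consumers react to the goodwill but are not told about a deviation. In an MLF-NE, the deviation is announced and they choose a new equilibrium. We require no regularity of the rules, and the two rules may differ. Optimistic and pessimistic leaders are therefore covered.

\section{Limit Game Formulation}\label{sec:limit}

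Suppose that the gap is frozen at $z\in\R$ and that loyalty has caught up with purchases. The consumers then play the \emph{long-run game}, in which $\theta$ minimizes $b\mapsto\ell(\theta,b)-b(z+Ga(\theta))$. Its potential is $z\bar a-\Phi(a)$, and we set
\begin{gather*}
\Phi(a)=\int\ell(\theta,a)\,d\lambda-\frac12\langle a,Ga\rangle,\qquad
\Psi(z)=\sup_a\{z\bar a-\Phi(a)\},\\
D(z,a)=\Psi(z)+\Phi(a)-z\bar a\ \ge 0 .
\end{gather*}
A functional $F$ is supermodular if $F(a\vee b)+F(a\wedge b)-F(a)-F(b)\ge0$. For $F(a)=\langle a,Ga\rangle$ this expression equals $2\langle(a-b)^+,G(b-a)^+\rangle$. Hence $-\Phi$ is supermodular.

\begin{lemma}\label{lem:lattice}
Let $F$ be a bounded supermodular functional on the $[0,1]$-valued measurable functions of a finite measure space. If $F$ is continuous for a.e.\ convergence, then it has a maximizer, and the set of maximizers is stable under $\vee$ and $\wedge$.
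\end{lemma}

\begin{proof}
Choose $a_n$ with $F(a_n)\ge\sup F-2^{-n}$. Since $F(a\vee b)\ge F(a)+F(b)-\sup F$, we have $F(a_n\vee\dots\vee a_k)\ge\sup F-2^{1-n}$. Letting $k\to\infty$ and then $n\to\infty$ shows that $\limsup a_n$ is a maximizer. The second claim follows directly from supermodularity.
\end{proof}

For each $z$, let $a^*(z)$ maximize the potential and let $m^*(z)$ be its mean. Then $m^*(z)$ is a subgradient of the convex function $\Psi$ at $z$. Put $\Delta_d(z)=m^*(z+d)-m^*(z-d)$.

\begin{lemma}\label{lem:static}
The map $a^*$ is nondecreasing, and the maximizer is unique for all but countably many $z$. For every profile $a$ and every $d>0$,
\begin{equation}\label{eq:gap}
\|a-a^*(z)\|_1\le\frac2dD(z,a)+\Delta_d(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $b=a^*(z+d)$. Since $D\ge0$, $-D(z,\cdot)$ is supermodular and $D(z+d,b)=0$,
\begin{align*}
D(z,a)&\ge D(z,a)-D(z,a\wedge b)\ge D(z,a\vee b)-D(z,b)\\
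&=D(z+d,a\vee b)+d\|(a-b)^+\|_1\ge d\|(a-a^*(z+d))^+\|_1 .
\end{align*}
In the same way, $D(z,a)\ge d\|(a^*(z-d)-a)^+\|_1$. Thus every maximizer at $z$ lies between $a^*(z-d)$ and $a^*(z+d)$. This gives monotonicity, and uniqueness at the continuity points of $m^*$. Adding the two inequalities gives \eqref{eq:gap}.
\end{proof}

In particular $a^*$ is $L^1$-continuous outside a countable set, and we fix a jointly measurable version. The \emph{limit game} is the two-player game with costs
\[
J^j_0(u)=J^j\big(u;m^*(h)\big).
\]
In this game the leaders substitute the potential-maximizing response of the followers into their costs. It does not involve $\beta$, $\eps$ or $y_0$.

\begin{definition}
A gap $z_c$ is a \emph{tipping point} if there is a nondegenerate closed interval $I\subset\big(m^*(z_c-),m^*(z_c+)\big)$ such that $\inf\{D(z_c,a):\bar a\in I\}>0$.
\end{definition}

In words, the selected market share jumps at $z_c$ across a barrier of the potential.

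\section{Main Theoretical Results}\label{sec:main}

Assumption (A1) is in force throughout. The letter $C$ denotes positive constants which do not depend on $\eps$, $\delta$, $y_0$, the strategies, the equilibria or the response rules.

For a nonnegative progressively measurable process $\xi$, set
\[
\nm\xi=\sup_{t\le T}\Big\|\E_t\int_t^T\xi_r\,dr\Big\|_{L^\infty(\PP)} .
\]
We have, for all $u\in\mathcal U$,
\begin{equation}\label{eq:khas}
\E_t\Big(\int_t^T\xi_r\,dr\Big)^2\le2\nm\xi^2,\qquad \E^u_t\int_t^T\xi_r\,dr\le C\nm\xi .
\end{equation}
For the first bound, write the square as $2\int_t^T\xi_r\int_r^T\xi_s\,ds\,dr$ and condition on $\mathcal F_r$. The second follows from the Cauchy--Schwarz inequality, because $u$ is bounded. Since $h_r-h_t$ has a density bounded by $(4\pi\sigma^2(r-t))^{-1/2}$, we also have
\begin{equation}\label{eq:green}
\nm{\Delta_d(h)}\le\frac{\sqrt T}\sigma\int_\R\Delta_d(z)\,dz\le Cd .
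\end{equation}

\subsection{Mean Field Equilibria of the Minor Players}

The argument has four parts.
\begin{enumerate}
\item We derive a monotone fixed point equation satisfied by all equilibria.
\item We solve a planner's problem with finitely many classes of consumers and a shifted gap $h+s$. The noise makes its solution depend continuously on $s$, uniformly over the paths.
\item We slide $s$ to trap every equilibrium between two of these solutions.
\item We estimate the distance from the planner's solution to $a^*(h)$.
\end{enumerate}

\begin{lemma}\label{lem:M}
For every bounded measurable $p:\Theta\to\R$ there is a unique profile $a=M(p)$ such that $a(\theta)$ minimizes
\[
b\mapsto\tfrac\beta2b^2+\ell(\theta,b)-b\,\big(p(\theta)+Ga(\theta)\big)
\]
on $[0,1]$. If $a'=M(p')$, then
\begin{equation}\label{eq:M}
(\kappa+g)(a-a')^+\le(p-p')^++G(a-a')^+ .
\end{equation}
The map $M$ is nondecreasing and $\kappa^{-1}$-Lipschitz for $\|\cdot\|_\infty$.
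\end{lemma}

\begin{proof}
The function being minimized has second derivative at least $\kappa+g(\theta)$. Its minimizer is therefore a nondecreasing, $(\kappa+g(\theta))^{-1}$-Lipschitz function of $p(\theta)+Ga(\theta)$. This gives \eqref{eq:M}, and shows that the equation for $a$ is a contraction with constant $\max g/(\kappa+\max g)$. Finally, for a bounded function $w\ge0$ and a constant $k\ge0$,
\begin{equation}\label{eq:max}
(\kappa+g)w\le k+Gw\quad\Longrightarrow\quad w\le k/\kappa ,
\end{equation}
because the hypothesis yields $(\kappa+g)(\|w\|_\infty-w)\ge\kappa\|w\|_\infty-k$. The last claims follow from \eqref{eq:M} and \eqref{eq:max}.
\end{proof}

For a policy $a$ with loyalty $y$, define the future loyalty and the loss by
\[
\hat y_t=\int_0^\infty e^{-\tau}y_{(t+\eps\tau)\wedge T}\,d\tau,\qquad
L_t(a)=D(h_t,a_t)+\frac\beta2\|a_t-y_t\|_2^2 .
\]

\begin{proposition}\label{prop:foc}
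For every $u\in\mathcal U$, the functional $\E^u\int_0^TL_t(a)\,dt$ has a minimizer, and its minimizers belong to $\Eq(u)$. Every $a\in\Eq(u)$ satisfies
\begin{equation}\label{eq:foc}
a_t=M\big(h_t+\beta\,\E^u_t\hat y_t\big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:y},
\begin{equation}\label{eq:ibp}
\int_0^T(a_t-y_t)^2dt=\int_0^T(a_t^2-y_t^2)\,dt-\eps(y_T^2-y_0^2).
\end{equation}
The map $a\mapsto y_t$ is affine and order preserving, so $a\mapsto\|y_t\|_2^2$ is supermodular. Hence Lemma~\ref{lem:lattice} applies to $-\E^u\int L_t\,dt$.

Let $a$ be a minimizer, and suppose that $J^c(b;a,u)<J^c(a;a,u)$. For some $k>0$, the consumers who gain at least $k$ by using $b$ form a set of positive measure. Replace $a$ by $b$ on a subset of small measure $r>0$, which exists because $\lambda$ is atomless. The expected loss changes by at most $-kr+Tr^2\max G<0$, a contradiction.

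Now let $a\in\Eq(u)$. Differentiate $J^c(a+r(b-a);a,u)$ at $r=0+$, using \eqref{eq:ibp} and Fubini's theorem. We obtain
\[
\E^u\int_0^T\big\langle\beta a_t+\partial_a\ell(\cdot,a_t)-h_t-Ga_t-\beta\hat y_t,\ b_t-a_t\big\rangle\,dt\ge0
\]
for every policy $b$. After conditioning on $\mathcal F_t$, this is the variational inequality which characterizes \eqref{eq:foc}.
\end{proof}

The replacement argument also shows that $a^*(z)$ is an equilibrium of the long-run game.

We now construct the barriers. Fix $\alpha\in(0,\kappa/4)$. Up to a null set, partition $\Theta$ into finitely many cells of positive measure, and freeze $\ell,G,y_0$ at one point of each cell. Choose the partition so that this changes $\partial_a\ell$, $\partial^2_a\ell$, $G$ and $y_0$ by at most $\alpha$. We mark the new data with a superscript $\alpha$. Lemma~\ref{lem:M} applies to them with $\kappa/2$ in place of $\kappa$. The map $M^\alpha$ preserves \emph{step functions}, by which we mean functions that are constant on each cell.

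For $t\le T$, $z\in\R$ and a step profile $y$, put $z_r=z+h_r-h_t$. Let $V(t,z,y)$ be the supremum of
\begin{equation}\label{eq:planner}
R(a;t,z,y)=\E\Big[\int_t^T\Big(z_r\bar a_r-\Phi^\alpha(a_r)-\frac\beta2\|a_r\|_2^2+\frac\beta2\|y_r\|_2^2\Big)dr+\frac{\beta\eps}2\|y_T\|_2^2\Big]
\end{equation}
over the step policies adapted to the increments of $W$ after $t$, where $y_t=y$. This is a finite-dimensional control problem with compact controls and Lipschitz data. We use dynamic programming in its standard form \cite[Chapter~4]{YZ}: for $t\le t'$, $V(t,z,y)$ is the supremum of the expected reward on $[t,t']$ plus $\E V(t',z_{t'},y_{t'})$. As a consequence, given $\mathcal F_{t'}$, the continuation of an optimal policy is almost surely optimal.

\begin{proposition}\label{prop:barrier}
There is a constant $\Lambda$, independent of $\eps$, $\alpha$ and the partition, with the following properties.
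\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:planner} has a unique maximizer $a$. The function $S(t,z,y)=\E\int_t^T\bar a_r\,dr$ satisfies
\begin{equation}\label{eq:S}
|S(t,z',y)-S(t,z,y)|\le\Lambda|z'-z|,\qquad |S(t,z,y')-S(t,z,y)|\le\sqrt{2\beta\Lambda\eps}.
\end{equation}
\item Let $b^s$ be the maximizer started from $(0,h_0+s,y_0^\alpha)$, let $y^s$ be its loyalty, and put $p^s_t=h_t+s+\beta\E_t\hat y^s_t$. Then $b^s=M^\alpha(p^s)$, and
\[
|p^s-p^{s'}|\le K|s-s'|\quad\text{a.e.},
\]
where the deterministic constant $K$ may depend on $\eps$ and on the partition.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{1. A second derivative bound.} The function $R$ is affine in $z$ and convex in $y$. Its gradient in $y$ is $\eps\beta\,\E\hat y_t$. Hence $V$ is convex in $z$, convex in $y$, and
\begin{equation}\label{eq:Vy}
|V(t,z,y')-V(t,z,y)|\le\beta\eps\|y'-y\|_1 .
\end{equation}
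Let $\tilde V=V-\E\int_t^Tz_r^+dr$. This is the value of the problem whose running reward is $z_r\bar a_r-z_r^+\le0$ plus a term bounded in absolute value by $C_0=\max|\ell|+\max G+\beta$. The problem is time homogeneous and $|\dot y|\le1/\eps$. Dropping the last $\tau$ units of time from a policy therefore gives
\[
\tilde V(t+\tau,z,y)\ge\tilde V(t,z,y)-(C_0+\beta)\tau .
\]
Next use the control $a_r=1_{\{z_r>0\}}$ on $[t,t+\tau]$. Dynamic programming, \eqref{eq:Vy} and the last inequality give
\[
\tilde V(t,z,y)\ge\E\tilde V(t+\tau,z_{t+\tau},y)-(C_0+\beta)\tau\ge\E\tilde V(t,z_{t+\tau},y)-2(C_0+\beta)\tau .
\]
The generator of $h$ is $\sigma^2\partial_z^2$. Dividing by $\tau\to0$, we get $\sigma^2\partial_z^2\tilde V\le2(C_0+\beta)$ in the sense of distributions. The second derivative of $\E\int_t^T z_r^+dr$ is at most $\sqrt T/\sigma$. Therefore
\begin{equation}\label{eq:Vzz}
0\le\partial_z^2V\le\Lambda:=2(C_0+\beta)/\sigma^2+\sqrt T/\sigma .
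\end{equation}

\textbf{2. Proof of (i).} Maximizers exist by Lemma~\ref{lem:lattice}. For any maximizer $a$, the affine function $R(a;t,\cdot,y)$ touches the $C^1$ function $V(t,\cdot,y)$ from below. Thus $\E\int\bar a_r\,dr=\partial_zV$. If $a$ and $a'$ are maximizers, this applies to both $a\vee a'$ and $a\wedge a'$, and so $a=a'$.

We have shown that $S=\partial_zV$, which gives the first bound in \eqref{eq:S}. The function $w=V(t,\cdot,y')-V(t,\cdot,y)$ satisfies $|w|\le\beta\eps$ and $|w''|\le\Lambda$. Landau's inequality $\sup|w'|^2\le2\sup|w|\sup|w''|$ gives the second bound.

\textbf{3. Lipschitz dependence on the state.} We omit $t$ from the notation. Let $(z,y)\le(z',y')$, with objectives $R,R'$ and maximizers $a,a'$. Since $R'-R$ is nondecreasing in the policy,
\[
R'(a\vee a')-R'(a')\ge R(a\vee a')-R(a')\ge R(a)-R(a\wedge a')\ge0 .
\]
By uniqueness $a\le a'$. Let $Q(z,y)=\beta\E\hat y_t$, computed along the maximizer. From $a\le a'$ and \eqref{eq:y} we obtain
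\begin{equation}\label{eq:Q}
\|Q(z',y')-Q(z,y)\|_1\le\beta\|y'-y\|_1+\frac\beta\eps\big(S(z',y')-S(z,y)\big).
\end{equation}
In particular, $\|Q(z',y)-Q(z,y)\|_1\le\beta\Lambda(z'-z)/\eps$.

Now $\eps Q(z,y)$ is a subgradient of $V(z,\cdot)$ at $y$. Put $y(r)=y+r(y'-y)$, and compute the mixed second difference of $V$ in two ways:
\begin{align*}
\int_z^{z'}\big(S(k,y')-S(k,y)\big)dk
&=\eps\int_0^1\big\langle y'-y,\ Q(z',y(r))-Q(z,y(r))\big\rangle\,dr\\
&\le\beta\Lambda\|y'-y\|_\infty(z'-z).
\end{align*}
Letting $z'\downarrow z$ gives $S(z,y')-S(z,y)\le\beta\Lambda\|y'-y\|_\infty$. We insert this in \eqref{eq:Q}. All norms on step functions are equivalent, and two arbitrary states can be compared with their minimum. Hence $Q$ is Lipschitz in $(z,y)$, uniformly in $t$.

\textbf{4. Proof of (ii).} Since $G^\alpha$ is symmetric, the first order condition for \eqref{eq:planner} is $b^s=M^\alpha(p^s)$, as in Proposition~\ref{prop:foc}. Dynamic programming and uniqueness give $\beta\E_t\hat y^s_t=Q(t,h_t+s,y^s_t)$. Therefore
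\[
\eps\dot y^s_t=M^\alpha\big(h_t+s+Q(t,h_t+s,y^s_t)\big)-y^s_t .
\]
The right-hand side is Lipschitz in $(s,y^s_t)$ with a deterministic constant. Gronwall's lemma, applied path by path, finishes the proof.
\end{proof}

The constant $K$ may be very large. The next proof uses only that it is finite.

\begin{proposition}\label{prop:slide}
The set $\Eq(0)$ has a single element $a^\circ$. For all $u\in\mathcal U$ and $a\in\Eq(u)$,
\[
\nm{\,\|a-a^\circ\|_1}\le C\sqrt\eps .
\]
\end{proposition}

\begin{proof}
Let $k\le u_{\max}$ bound both components of $u$. Given $\mathcal F_t$, the relative entropy of $\PP^u$ with respect to $\PP$ on $\mathcal F_r$ is at most $k^2(r-t)/\sigma^2$. By Pinsker's inequality, every adapted $[0,1]$-valued process $y$ satisfies
\begin{equation}\label{eq:pinsker}
|\E^u_t\hat y_t-\E_t\hat y_t|\le\frac k\sigma\int_0^\infty e^{-\tau}\sqrt{\eps\tau}\,d\tau\le\frac k\sigma\sqrt\eps .
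\end{equation}
Let $a\in\Eq(u)$ have loyalty $y$. By \eqref{eq:foc} we have $a=M^\alpha(p)$, where
\[
p_t=h_t+\beta\E^u_t\hat y_t+e_t,\qquad e_t=(\partial_a\ell^\alpha-\partial_a\ell)(\cdot,a_t)+(G-G^\alpha)a_t,\qquad|e_t|\le2\alpha .
\]
Set $s_0=(\beta+2)\alpha+\beta k\sqrt\eps/\sigma$. If $p\le p^s$, then $a\le b^s$, and hence $y\le y^s+\alpha$. Applying \eqref{eq:pinsker} to $y^s$, we find
\begin{equation}\label{eq:margin}
p\le p^s\quad\Longrightarrow\quad p\le p^s-(s-s_0).
\end{equation}

The inequality $p\le p^s$ holds for all $s\ge\beta+2\alpha$. Let $s_1$ be the infimum of the numbers $s\ge s_0$ such that $p\le p^{s'}$ for all $s'\ge s$. By Proposition~\ref{prop:barrier}(ii), $p\le p^{s_1}$. If $s_1>s_0$, then \eqref{eq:margin} gives $p\le p^s$ whenever $K|s-s_1|\le s_1-s_0$, which contradicts the definition of $s_1$. Thus $s_1=s_0$. The same argument works from below, and so
\[
b^{-s_0}\le a\le b^{s_0}.
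\]

These bounds also hold for any $a^\circ\in\Eq(0)$, since $k$ bounds the zero strategies as well. The continuations of $b^{\pm s_0}$ are optimal. Hence, by \eqref{eq:S},
\[
\E_t\int_t^T\|a_r-a^\circ_r\|_1dr\le S(t,h_t+s_0,y^{s_0}_t)-S(t,h_t-s_0,y^{-s_0}_t)\le2\Lambda s_0+\sqrt{2\beta\Lambda\eps}.
\]
Letting $\alpha\to0$ proves the estimate. At $t=0$ the two loyalties agree and the last term is absent. Taking $u=0$ and $k=0$ then shows that $\Eq(0)$, which is nonempty by Proposition~\ref{prop:foc}, is a singleton.
\end{proof}

\begin{proposition}\label{prop:loss}
We have $\nm{L(a^\circ)}\le C\eps^{2/3}$.
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:foc} and~\ref{prop:slide}, $a^\circ$ minimizes $\E\int L_t\,dt$. A policy can be modified after time $t$ on any event of $\mathcal F_t$. Thus $\E_t\int_t^TL_r(a^\circ)dr\le\E_t\int_t^TL_r(b)dr$ for every policy $b$ which agrees with $a^\circ$ before $t$.

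Fix $d\in(0,1]$. Let $\tau_0=t$, and let $\tau_{n+1}$ be the first time after $\tau_n$ at which $|h-h_{\tau_n}|=d$. Take $b_r=a^*(h_{\tau_n})$ on $[\tau_n,\tau_{n+1})$. The identity
\[
D(z,a^*(z'))+D(z',a^*(z))=(z-z')\big(m^*(z)-m^*(z')\big)
\]
gives $D(h_r,b_r)\le d\,\Delta_d(h_r)$. By \eqref{eq:green}, this part of the loss contributes at most $Cd^2$.

Between the times $\tau_n$, the difference $b-y^b$ decays at rate $1/\eps$. Its jump at $\tau_{n+1}$ has $L^1$ norm at most $\Delta_d(h_{\tau_n})$. Therefore
\[
\int_t^T\|b_r-y^b_r\|_2^2\,dr\le\int_t^T\|b_r-y^b_r\|_1dr\le\eps\Big(1+\sum_{n:\,\tau_n<T}\Delta_d(h_{\tau_n})\Big).
\]
The sum of $\Delta_d$ over the grid $h_t+d\mathbb Z$ is at most $2$. For each point $z$ of this grid,
\[
|h_{\tau_n}-z|-d\,\#\{i<n:h_{\tau_i}=z\}
\]
is a martingale in $n$ with bounded increments. Stop it at the first $n$ with $\tau_n\ge T$, an index with finite mean. We find that the expected number of $n$ with $\tau_n<T$ and $h_{\tau_n}=z$ is at most $(\sigma\sqrt{2T}+2d)/d$. The total conditional loss is thus at most $C(d^2+\eps/d)$, and we take $d=\eps^{1/3}$.
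\end{proof}

\begin{theorem}\label{th:select}
Assume (A1). Let the consumers expect any $u'\in\mathcal U$ and use any $a\in\Eq(u')$, and let the companies use any $u\in\mathcal U$. Then
\begin{equation}\label{eq:upper}
\E^u\int_0^T\|a_t-a_t^\circ\|_1dt\le C\eps^{1/2},\qquad
\E^u\int_0^T\|a_t-a^*(h_t)\|_1dt\le C\eps^{1/3}.
\end{equation}
If there is a tipping point, then there is $\eps_0>0$ such that, for all $\eps\le\eps_0$ and all such $u,u',a$,
\begin{equation}\label{eq:lower}
\E^u\int_0^T|\bar a_t-m^*(h_t)|\,dt\ge C^{-1}\eps^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{1. Upper bounds.} Use \eqref{eq:gap} for $a^\circ$ with $d=\eps^{1/3}$, together with \eqref{eq:green} and Propositions~\ref{prop:slide} and~\ref{prop:loss}. This gives
\begin{equation}\label{eq:cond}
\nm{\,\|a-a^*(h)\|_1}\le C\eps^{1/3}.
\end{equation}
Both bounds in \eqref{eq:upper} now follow from \eqref{eq:khas}.

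\textbf{2. The market cannot tip often.} Let $z_c$ be a tipping point, with interval $I=[\mu-3r,\mu+3r]$. The points of $I$ are subgradients of $\Psi$ at $z_c$. Hence, if $\bar a\in I$, then $D(z,a)\ge D(z_c,a)\ge C^{-1}$ for every $z$.

Let $\psi$ be $0$ below $\mu-r$, $1$ above $\mu+r$, and affine in between. Put $N_t=\psi(\bar y^\circ_t)$, where $y^\circ$ is the loyalty of $a^\circ$. If $|\bar y^\circ_t-\mu|\le r$, then either $\bar a^\circ_t\in I$ or $|\bar a^\circ_t-\bar y^\circ_t|\ge r$. In both cases $L_t(a^\circ)\ge C^{-1}$. It follows that $|\dot N_t|\le CL_t(a^\circ)/\eps$, and so
\begin{equation}\label{eq:TV}
\E\int_0^T|\dot N_t|\,dt\le C\eps^{-1/3}.
\end{equation}

\textbf{3. It therefore cannot follow the gap.} Put $\chi_t=1_{\{h_t>z_c\}}$. For $d\le1$, let $F(z)=-d^2\tanh((z-z_c)/d)$. Then $|F|\le d^2$ and $|F''|\le1$, and $F''>0$ on $(z_c,\infty)$. It\^o's formula for $N_tF(h_t)$ and \eqref{eq:TV} give
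\[
\Big|\E\int_0^TN_tF''(h_t)\,dt\Big|\le Cd^2\eps^{-1/3}.
\]
The expected occupation density of $h$ is bounded below on $[z_c,z_c+1]$, so $\E\int_0^T\chi_tF''(h_t)dt\ge C^{-1}d$. Taking $d$ to be a small multiple of $\eps^{1/3}$, we obtain
\[
\E\int_0^T|N_t-\chi_t|\,dt\ge C^{-1}\eps^{1/3}.
\]
If $N_t\ne\chi_t$ and $h_t\neq z_c$, then $|\bar y^\circ_t-m^*(h_t)|\ge2r$. Consequently
\[
|N_t-\chi_t|\le r^{-1}|\bar a^\circ_t-m^*(h_t)|+r^{-2}|\bar a^\circ_t-\bar y^\circ_t|^2 .
\]
The last term has expected integral $O(\eps^{2/3})$, and replacing $a^\circ$ by $a$ in the first term costs $O(\eps^{1/2})$. Thus $\Xi=\int_0^T|\bar a_t-m^*(h_t)|dt$ satisfies $\E\Xi\ge C^{-1}\eps^{1/3}$ for small $\eps$.

\textbf{4. Change of measure.} By \eqref{eq:khas} and \eqref{eq:cond}, $\E\Xi^2\le C\eps^{2/3}$. H\"older's inequality gives
\[
(\E\Xi)^3\le\E^u[\Xi]\ \E[\Xi^2]\ \E\big[d\PP/d\PP^u\big]\le C\eps^{2/3}\,\E^u[\Xi],
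\]
and \eqref{eq:lower} follows.
\end{proof}

\subsection{Nash and Multi-Leader-Follower Nash Equilibria}

We now assume (A2) as well. We first solve the limit game and prove that its equilibrium is stable. We then transfer this information with Theorem~\ref{th:select}. The tools are classical: parabolic systems for differential games \cite{Fried}, Lipschitz backward equations \cite{EPQ}, and a contraction in a small BMO ball as in \cite{Tev}.

Let $Z=(Z^1,Z^2)\in\R^2\times\R^2$. Consider the static game in which Company $j$ minimizes $Z^j\cdot u+f^j(x,m,u)$ over $u_j$. By (A2), its best response map $B(x,m,Z,\cdot)$ is a contraction with constant $c_1/c_0$. It has a unique fixed point $A(x,m,Z)$, which is Lipschitz in $(m,Z)$ uniformly in $x$, and
\begin{equation}\label{eq:err}
|u-A(x,m,Z)|\le C|u-B(x,m,Z,u)| .
\end{equation}
Put $H^j(x,m,Z)=Z^j\cdot A+f^j(x,m,A)$, where $A=A(x,m,Z)$. Then $|H|\le C(1+|Z|)$ and
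\begin{equation}\label{eq:H}
|H(x,m,Z)-H(x,m',Z')|\le C(1+|Z'|)\big(|Z-Z'|+|m-m'|\big).
\end{equation}

Fix a market share process $m$ and $u\in\mathcal U$. The best response of Company $j$ is described by
\begin{equation}\label{eq:BR}
Y^j_t=\int_t^T\min_v\big\{Z^j_r\cdot v+f^j(X_r,m_r,v)\big\}dr-\int_t^TZ^j_r\cdot dX_r ,
\end{equation}
where $v$ differs from $u_r$ only in its $j$th component. The driver is Lipschitz in $Z^j$ and bounded at $Z^j=0$. So there is a unique square integrable solution \cite{EPQ}, and $Y^j$ is bounded. It\^o's formula for $|Y|^2$ then gives $\nm{|Z|^2}<\infty$.

Let $\Gamma^j_t\ge0$ be the excess of $Z^j_t\cdot u_t+f^j(X_t,m_t,u_t)$ over the minimum in \eqref{eq:BR}. Then
\begin{equation}\label{eq:dY}
dY^j_t=\big(\Gamma^j_t-f^j(X_t,m_t,u_t)\big)dt+\sigma Z^j_t\cdot dW^u_t,\qquad
J^j(u;m)=Y^j_0+\E^u\int_0^T\Gamma^j_t\,dt .
\end{equation}
The pair $(Y^j,Z^j)$ does not depend on $u^j$, and the minimizer in \eqref{eq:BR} makes $\Gamma^j$ vanish. Thus $\E^u\int\Gamma^jdt$ is exactly the largest gain from a $j$-deviation. In particular, the Nash equilibria for the costs $J^j(\cdot\,;m)$ are exactly the pairs $u=A(X,m,Z)$, where $\nm{|Z|^2}<\infty$ and
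\begin{equation}\label{eq:system}
Y_t=\int_t^TH(X_r,m_r,Z_r)\,dr-\int_t^TZ_r\,dX_r
\end{equation}
for an adapted process $Y$.

\begin{proposition}\label{prop:limit}
The limit game has a unique Nash equilibrium $u^*$, and $u^*_t$ is a function of $(t,X_t)$. If $u$ is a $\delta$-Nash equilibrium of the limit game, then
\[
\E^u\int_0^T|u_t-u^*_t|^2dt+\max_j|J^j_0(u)-J^j_0(u^*)|^2\le C\delta .
\]
\end{proposition}

\begin{proof}
Let $(P_r)$ be the heat semigroup of $X$. It satisfies $\sup|\nabla P_r\varphi|\le Cr^{-1/2}\sup|\varphi|$. On bounded measurable functions, consider the equation
\[
\zeta(t,\cdot)=\int_t^T\nabla P_{r-t}\big[x\mapsto H\big(x,m^*(x_1-x_2),\zeta(r,x)\big)\big]dr .
\]
Since $H$ has linear growth, the right-hand side preserves the unit ball of the norm $\sup e^{-\gamma(T-t)}|\zeta(t,x)|$ when $\gamma$ is large. The function $H$ is Lipschitz on this bounded set, so the map is a contraction there for a larger weight. Let $\zeta$ be the fixed point and $Z^*_t=\zeta(t,X_t)$.

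For bounded measurable $\varphi$ we have $\varphi(X_r)=P_{r-t}\varphi(X_t)+\int_t^r\nabla P_{r-s}\varphi(X_s)\cdot dX_s$. By the stochastic Fubini theorem, the bounded process $Z^*$ solves \eqref{eq:system} for $m=m^*(h)$, with a bounded $Y^*$. Hence $u^*=A(X,m^*(h),Z^*)$ is a Nash equilibrium.

Let $u$ be a $\delta$-Nash equilibrium. Define $Y,Z$ by \eqref{eq:BR} and put $\Gamma=\Gamma^1+\Gamma^2$, so that $\E^u\int\Gamma\,dt\le2\delta$. By strong convexity, $\Gamma\ge\frac{c_0}2|u-B(X,m^*(h),Z,u)|^2$. Thus \eqref{eq:err} gives
\begin{equation}\label{eq:uu}
|u-u^*|\le C\big(\sqrt\Gamma+|Z-Z^*|\big).
\end{equation}
Since $Z^*$ is bounded, the drift of $Y-Y^*$ under $\PP^u$ is bounded by $C(\Gamma+|u-u^*|)$. Since $Y-Y^*$ is also bounded, It\^o's formula and Young's inequality yield
\[
\E^u|Y_t-Y^*_t|^2+\frac{\sigma^2}2\E^u\int_t^T|Z_r-Z^*_r|^2dr\le C\delta+C\int_t^T\E^u|Y_r-Y^*_r|^2dr .
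\]
By Gronwall's lemma the left-hand side is at most $C\delta$. The estimate follows from \eqref{eq:uu}, \eqref{eq:dY} and the boundedness of the costs. The case $\delta=0$ gives uniqueness.
\end{proof}

For a process $\xi$, write $\|\xi\|_*=\nm{|\xi|^2}^{1/2}$. This is the BMO norm, which is complete.

\begin{proposition}\label{prop:pert}
There is $\rho>0$ such that, if $\|m-m^*(h)\|_*\le\rho$, the game with costs $J^j(\cdot\,;m)$ has a unique Nash equilibrium $U(m)$. For two such processes, $\|U(m)-U(m')\|_*\le C\|m-m'\|_*$.
\end{proposition}

\begin{proof}
We use the equivalent norm $\|\xi\|_{*,\gamma}=\|(e^{\gamma t/2}\xi_t)_t\|_*$. Suppose that $Y_t=\int_t^TF_r\,dr-\int_t^T\tilde Z_r\,dX_r$ is adapted. It\^o's formula, applied to $e^{\gamma t}|Y_t|^2$ and to $|Y_t|^2$, gives
\[
\sigma\|\tilde Z\|_{*,\gamma}\le\gamma^{-1/2}\|F\|_{*,\gamma},\qquad\sigma\|\tilde Z\|_*\le\sqrt2\,\nm{|F|}.
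\]
Let $\Pi_m(Z)$ be the process $\tilde Z$ associated with $F=H(X,m,Z)$. Put $w=|Z-Z'|+|m-m'|$. By \eqref{eq:H}, the difference of two such drivers is the sum of a term bounded by $Cw$ and a term bounded by $C|Z'-Z^*|w$. We apply the first estimate to the first term, and the second estimate with the Cauchy--Schwarz inequality to the second. This gives
\[
\|\Pi_m(Z)-\Pi_{m'}(Z')\|_{*,\gamma}\le C\big(\gamma^{-1/2}+e^{\gamma T/2}\|Z'-Z^*\|_{*,\gamma}\big)\|w\|_{*,\gamma}.
\]
Choose $\gamma$ large and then $r$ small. Whenever $\|Z'-Z^*\|_{*,\gamma}\le r$, we have
\[
\|\Pi_m(Z)-\Pi_{m'}(Z')\|_{*,\gamma}\le\tfrac12\big(\|Z-Z'\|_{*,\gamma}+\|m-m'\|_{*,\gamma}\big).
\]
Set $\rho=re^{-\gamma T/2}$. The choice $(m',Z')=(m^*(h),Z^*)$ shows that $\Pi_m$ preserves the ball of radius $r$ around $Z^*$, and that all its fixed points lie in this ball. On the ball, $\Pi_m$ is a contraction which is Lipschitz in $m$. We conclude with \eqref{eq:system} and the Lipschitz property of $A$.
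\end{proof}

\begin{theorem}\label{th:merge}
Assume (A1) and (A2). The following hold for all $\eps\in(0,1]$, all $\delta\ge0$ and all response rules.
\begin{enumerate}[label=(\roman*)]
\item If $(u,a)$ is a $\delta$-NE, then $u$ is a $(\delta+C\sqrt\eps)$-MLF-NE. If $u$ is a $\delta$-MLF-NE, then $(u,a)$ is a $(\delta+C\sqrt\eps)$-NE for every $a\in\Eq(u)$.
\item There is $u\in\mathcal U$, independent of the rules, which is a $C\sqrt\eps$-equilibrium in both senses.
\item If $u$ is a $\delta$-equilibrium in either sense and $a\in\Eq(u)$, then
\[
\E^u\int_0^T\Big(|u_t-u^*_t|^2+\|a_t-a^*(h_t)\|_1\Big)dt+\max_j|J^j(u;\bar a)-J^j_0(u^*)|^2\le C\big(\delta+\eps^{1/3}\big).
\]
\item The pair $u^*$ is a $C\eps^{1/3}$-equilibrium in both senses.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $f^j$ are Lipschitz in $m$. By Theorem~\ref{th:select}, for all $v,v'\in\mathcal U$ and $a\in\Eq(v')$,
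\begin{equation}\label{eq:payoff}
|J^j(v;\bar a)-J^j(v;\bar a^\circ)|\le C\sqrt\eps,\qquad|J^j(v;\bar a)-J^j_0(v)|\le C\eps^{1/3}.
\end{equation}
By the first bound, each of the two notions is equivalent, up to $C\sqrt\eps$, to Nash equilibrium for the costs $J^j(\cdot\,;\bar a^\circ)$. This proves (i).

By \eqref{eq:cond}, $\|\bar a^\circ-m^*(h)\|_*\le C\eps^{1/6}$. For small $\eps$, the pair $u=U(\bar a^\circ)$ therefore proves (ii). For the other values of $\eps$ it suffices to enlarge $C$, since the costs are bounded.

The second bound in \eqref{eq:payoff} gives (iv). It also shows that a $\delta$-equilibrium in either sense is a $(\delta+C\eps^{1/3})$-Nash equilibrium of the limit game. Proposition~\ref{prop:limit} and \eqref{eq:upper} then give (iii).
\end{proof}

\subsection{Exact Nash Equilibrium}

\begin{theorem}\label{th:exact}
Assume (A1), (A2) and $\min(\partial_a^2\ell-g)>0$. For every $T>0$ and $\sigma>0$ there is $\eps_0>0$ such that, for $\eps\le\eps_0$, there is exactly one NE with $\delta=0$. In particular, this holds for the costs \eqref{eq:CDcons} and \eqref{eq:CDfirm} with $c>1$.
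\end{theorem}

\begin{proof}
The extra assumption says that $\beta<\kappa$. Equation \eqref{eq:foc} is then a contraction in the supremum norm, and $\Eq(u)$ has a single element $a^u$. We claim that
\begin{equation}\label{eq:claim}
\operatorname*{ess\,sup}|a^u-a^v|\le C\sqrt\eps\,\|u-v\|_* .
\end{equation}
This implies the theorem. Indeed, for small $\eps$, \eqref{eq:cond} and Proposition~\ref{prop:pert} show that the NE are the fixed points of $u\mapsto U(\bar a^u)$. By \eqref{eq:claim}, this map is a contraction of $(\mathcal U,\|\cdot\|_*)$ when $\eps$ is small.

\textbf{1. The near future is almost known.} Fix $t$. Let $(\tilde a,\tilde y)$ solve \eqref{eq:y} on $[t,T]$ with $\tilde y_t=y^v_t$ and with the frozen equation $\tilde a_r=M(h_t+\beta\hat{\tilde y}_r)$. This pair exists by the same contraction, and it is $\mathcal F_t$-measurable. Choose $k\ge1$ with $\beta(1+1/k)<\kappa$, and set
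\[
w(r)=k+\frac{r-t}\eps,\qquad N=\operatorname*{ess\,sup}_{r\ge t,\ \omega,\ \theta}\ \frac{\big(\E^v_t|a^v_r(\theta)-\tilde a_r(\theta)|^4\big)^{1/4}}{w(r)}\le1 .
\]
By Minkowski's inequality,
\[
\big(\E^v_t|\hat y^v_r-\hat{\tilde y}_r|^4\big)^{1/4}\le N\int_0^\infty e^{-\tau}w(r+\eps\tau)\,d\tau\le N(1+1/k)\,w(r).
\]
Moreover, $(\E^v_t|h_r-h_t|^4)^{1/4}\le C\sqrt{r-t}\le C\sqrt\eps\,w(r)$. Add \eqref{eq:M} to its mirror image, take conditional $L^4$ norms, and apply \eqref{eq:max}. We get $\kappa N\le C\sqrt\eps+\beta(1+1/k)N$, so $N\le C\sqrt\eps$. Hence $\xi=\hat y^v_t-\hat{\tilde y}_t$ satisfies $\E^v_t\xi^4\le C\eps^2$. By the Cauchy--Schwarz inequality, $\E^u_t\xi^2+\E^v_t\xi^2\le C\eps$.

\textbf{2. Expectations therefore matter little.} Let $\pi^u,\pi^v$ be the densities of $\PP^u,\PP^v$ with respect to $\PP$, conditionally on $\mathcal F_t$. The squared Hellinger distance is bounded by the relative entropy. So, by \eqref{eq:khas},
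\[
\E_t\big(\sqrt{\pi^u}-\sqrt{\pi^v}\big)^2\le\frac1{2\sigma^2}\E^u_t\int_t^T|u_r-v_r|^2dr\le C\|u-v\|_*^2 .
\]
Since $\hat{\tilde y}_t$ is $\mathcal F_t$-measurable,
\[
|\E^u_t\hat y^v_t-\E^v_t\hat y^v_t|
=\big|\E_t\big[\xi\,(\sqrt{\pi^u}+\sqrt{\pi^v})(\sqrt{\pi^u}-\sqrt{\pi^v})\big]\big|\le C\sqrt\eps\,\|u-v\|_* .
\]
Now \eqref{eq:foc} and Lemma~\ref{lem:M} give $(\kappa-\beta)\operatorname*{ess\,sup}|a^u-a^v|\le C\sqrt\eps\|u-v\|_*$, which is \eqref{eq:claim}.
\end{proof}

\section{Comparison of the Two Notions and Intuitive Remarks}\label{sec:comp}

Consider consumers who dislike deviating from the average, as in \cite{CD}, and who also prefer buying a single brand:
\[
\ell(\theta,a)=\frac\eta2a^2+\nu a(1-a),\qquad G\equiv\eta,\qquad\eta,\nu>0,\quad\beta>2\nu .
\]
Assumption (A1) holds. Put $z_0=\min(\eta/2,\nu)$. When $|z|\le z_0$, both $a\equiv0$ and $a\equiv1$ are equilibria of the long-run game. In this range an optimistic leader expects the whole market and a pessimistic one expects nothing. On the other hand,
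\[
\Phi(a)=\frac\eta2\|a-\bar a\|_2^2+\nu\int a(1-a)\,d\lambda\ \ge\ z_0\,\bar a(1-\bar a),\qquad\Phi(0)=\Phi(1)=0 .
\]
Thus $m^*(z)=1_{\{z>0\}}$ for $z\ne0$, and $0$ is a tipping point. By Theorem~\ref{th:select}, the expected cumulative sales of the company that currently has the lower goodwill are of exact order $\eps^{1/3}$. This holds in every equilibrium and for every initial loyalty.

Both the inertia and the noise are needed. If $\beta=0$, any adapted choice among the long-run equilibria is an equilibrium of the consumers. A response rule can then move market shares by an amount of order one after an announcement. If $\sigma=0$, $y_0\equiv1$ and $h$ stays in $[-z_0,0)$, then $a\equiv1$ is an equilibrium for every $\eps$. The incumbent keeps the whole market with the lower goodwill.

In the one-shot game of \cite{CD}, the consumers of an NE cannot react to a deviation at all, and the two notions differ at order one. In the dynamic game they see its effect on the goodwill, so an announcement only changes their expectations. With several long-run equilibria, expectations might still have decided who wins the market. The first bound in \eqref{eq:payoff} shows that they are worth at most $O(\sqrt\eps)$ to either company.

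\section{Conclusion}

We compared NE and MLF-NE in a dynamic advertising duopoly whose consumers may have many long-run equilibria. Under (A1) and (A2), the two notions merge as the memory of the consumers shrinks, and they lead to a single prediction. The companies behave as leaders who anticipate the maximizer of the consumers' potential, and the market approaches this response at the rate $\eps^{1/3}$, which is sharp when there is a tipping point.

We proved the existence of exact NE only under the additional assumption of Theorem~\ref{th:exact}. For NE without it, and for MLF-NE, our existence statement carries the error $O(\sqrt\eps)$. Whether this error can be removed, and what happens with finitely many consumers, remain open.

\begin{thebibliography}{99}\small

\bibitem{BCY} A.~Bensoussan, M.~H.~M. Chau and S.~C.~P. Yam, \emph{Mean field games with a dominating player}, Appl. Math. Optim., 74 (2016), pp.~91--128.

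\bibitem{BFP} K.~Burdzy, D.~M. Frankel and A.~Pauzner, \emph{Fast equilibrium selection by rational players living in a changing world}, Econometrica, 69 (2001), pp.~163--189.

\bibitem{CCP} P.~Cardaliaguet, M.~Cirant and A.~Porretta, \emph{Remarks on Nash equilibria in mean field game models with a major player}, Proc. Amer. Math. Soc., 148 (2020), pp.~4241--4255.

\bibitem{CD} R.~Carmona and G.~Dayan{\i}kl{\i}, \emph{Mean field game model for an advertising competition in a duopoly}, arXiv:2201.05182.

\bibitem{CeD} A.~Cecchin and F.~Delarue, \emph{Selection by vanishing common noise for potential finite state mean field games}, arXiv:2005.12153.

\bibitem{DM} F.~Delarue and C.~Mou, \emph{Major-minor mean field games: common noise helps}, arXiv:2501.02627.

\bibitem{Dia} J.~Dianetti, \emph{Strong solutions to submodular mean field games with common noise and related McKean--Vlasov FBSDEs}, arXiv:2212.12413.

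\bibitem{Dixit} A.~Dixit, \emph{Analytical approximations in models of hysteresis}, Rev. Econom. Stud., 58 (1991), pp.~141--151.

\bibitem{Djete} M.~F. Djete, \emph{Stackelberg mean field games: convergence and existence results to the problem of principal with multiple agents in competition}, arXiv:2309.00640.

\bibitem{DGT} R.~Dumitrescu, J.~Gutierrez Pineda and P.~Tankov, \emph{Fast and slow mean-field games}, arXiv:2608.03376.

\bibitem{EPQ} N.~El Karoui, S.~Peng and M.~C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance, 7 (1997), pp.~1--71.

\bibitem{FMP} D.~M. Frankel, S.~Morris and A.~Pauzner, \emph{Equilibrium selection in global games with strategic complementarities}, J. Econom. Theory, 108 (2003), pp.~1--44.

\bibitem{FP} D.~M. Frankel and A.~Pauzner, \emph{Resolving indeterminacy in dynamic settings: the role of shocks}, Quart. J. Econom., 115 (2000), pp.~285--304.

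\bibitem{Fried} A.~Friedman, \emph{Stochastic differential games}, J. Differential Equations, 11 (1972), pp.~79--108.

\bibitem{GL} P.~M. Guadagni and J.~D.~C. Little, \emph{A logit model of brand choice calibrated on scanner data}, Marketing Sci., 2 (1983), pp.~203--238.

\bibitem{GMP} B.~Guimaraes, C.~Machado and A.~E. Pereira, \emph{Dynamic coordination with timing frictions: theory and applications}, Centre for Macroeconomics Discussion Paper 2017-26.

\bibitem{GHZ} X.~Guo, A.~Hu and J.~Zhang, \emph{Optimization frameworks and sensitivity analysis of Stackelberg mean-field games}, arXiv:2210.04110.

\bibitem{HS} J.~Hofbauer and G.~Sorger, \emph{Perfect foresight and equilibrium selection in symmetric potential games}, J. Econom. Theory, 85 (1999), pp.~1--23.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean-field games with a major player}, C. R. Math. Acad. Sci. Paris, 356 (2018), pp.~886--890.

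\bibitem{Mey} C.~Meynard, \emph{Lipschitz solutions to mean field games with a major player and applications}, arXiv:2603.15204.

\bibitem{MZZ} C.~Mou, J.~Zhang and J.~Zhou, \emph{Local well-posedness of general mean field game master equations}, arXiv:2606.29132.

\bibitem{PF} J.-S. Pang and M.~Fukushima, \emph{Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games}, Comput. Manag. Sci., 2 (2005), pp.~21--56.

\bibitem{Tev} R.~Tevzadze, \emph{Solvability of backward stochastic differential equations with quadratic growth}, Stochastic Process. Appl., 118 (2008), pp.~503--515.

\bibitem{Topkis} D.~M. Topkis, \emph{Supermodularity and Complementarity}, Princeton University Press, 1998.

\bibitem{Vasal} D.~Vasal, \emph{Master equation of discrete-time Stackelberg mean field games with multiple leaders}, arXiv:2209.03186.

\bibitem{YZ} J.~Yong and X.~Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

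\bibitem{Sel} \emph{A selection principle for submodular potential mean field games}, arXiv:2612.15559.

\end{thebibliography}
\end{document}
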